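\documentclass[letterpaper,11pt]{article}

\title{The Location of Spurious Likelihood Maxima for Bivariate Missing Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\oF}{\overline{F}}

\begin{document}
\maketitle

\begin{abstract}
We ask which critical points of the bivariate normal likelihood with missing data survive as the sample size grows. When the data are normal and missing at random (MAR), spurious local maxima can survive. We prove that, for every MAR mechanism, they all have the wrong sign of correlation. Consequently the EM algorithm, started at the available-case means and variances with correlation zero, converges to the global maximum. Both statements follow from an eigenvalue condition that can be checked on any data set, and the statement about EM fails for three variables. For data missing completely at random, the score equations eventually have only one real solution, in any dimension. For data not missing at random there can be five local maxima, and never more.
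\end{abstract}

\section{Introduction}

When both coordinates of a bivariate normal sample have missing values, the maximum likelihood estimate is usually computed with the EM algorithm \cite{DLR}. This is a local method, and Murray's example in the discussion of \cite{DLR} shows that the likelihood can have two maxima. It is therefore important to know whether extra maxima are an accident of small samples, a symptom of a wrong model, or something to expect even when all assumptions hold. We refer to \cite{LR} for background on missing data.

Ho\c{s}ten and Sullivant \cite{HS} showed that the score equations of this problem have nine complex solutions for generic data. In their simulations there was almost always one real solution when the data were missing completely at random (MCAR) or missing at random (MAR), and there were typically two local maxima when the data were not missing at random (NMAR). They proposed the number of real solutions as a gauge of the MAR assumption. In this paper we ask what that assumption actually implies. If the data are normal and MAR, can spurious maxima persist in large samples? If so, where do they lie, and can they be avoided?

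We use the notation of \cite{HS}. There are $n$ complete cases $Y_j\in\rr^2$, there are $r$ cases $Z_j$ in which only $X_1$ is seen, and there are $s$ cases $W_j$ in which only $X_2$ is seen. Cases with no observed entry are discarded, and $N=n+r+s$. The parameter $\theta=(\mu,\Sigma)$ ranges over $\Theta=\rr^2\times PD_2$, where $PD_2$ is the positive definite cone, and $\rho$ denotes the correlation of $\Sigma$. The log-likelihood is
$$\ell(\theta)=\sum_{j=1}^n\log f(Y_j\mid\mu,\Sigma)+\sum_{j=1}^r\log f(Z_j\mid\mu_1,\sigma_{11})+\sum_{j=1}^s\log f(W_j\mid\mu_2,\sigma_{22}),$$
where $f$ is the normal density. We call a critical point in $\Theta$ \emph{spurious} if it is not a global maximum. The \emph{diagonal start} is the maximizer of $\ell$ among diagonal $\Sigma$. It consists of the mean and variance of the observed values of each variable, and it is essentially the default initial value for EM in SAS \cite{SAS}. For i.i.d.\ cases, we say that a statement holds \emph{eventually} if, with probability one, it holds for all large $N$.

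In two closely related problems, seemingly unrelated regressions \cite{DR} and the Behrens--Fisher problem \cite{Drton}, multimodality disappears in large samples when the model is correct. Drton \cite{Drton} asked how far this extends. We will see that it extends to MCAR data but not to MAR data. Rules for choosing among several roots are known for submodels, namely for known marginals, where the score equation is a classical cubic (see \cite[\S3]{AZ}), and for equal variances with only one variable subject to censoring \cite{DK}. For the full model, we know of no earlier result that locates the spurious maxima, exhibits more than two local maxima, or gives convergence of EM from the diagonal start to the global maximum.

The paper is organized as follows. Section \ref{sec:mar} contains the main result: under any MAR mechanism, eventually every spurious critical point has the wrong sign of correlation, and EM converges from the diagonal start to the global maximum. So the valid warning sign against normality and MAR is a second critical point whose correlation has the \emph{same} sign as that of the global maximum. We also give MAR mechanisms with two and with three local maxima, and a trivariate example in which EM is trapped. In Section \ref{sec:mcar} we prove that under MCAR the real solution is eventually unique, in any dimension. In Section \ref{sec:nmar} we show that the largest possible number of local maxima is five.

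\section{Data Missing at Random}\label{sec:mar}

Under a MAR mechanism the probability of losing both entries does not depend on $X$, so we may take it to be zero. Given $X=x$, we then see only $X_1$ with probability $\pi_1(x_1)$, only $X_2$ with probability $\pi_2(x_2)$, and both otherwise. The measurable functions $\pi_1,\pi_2$ are arbitrary, except that complete cases must have positive probability.

\begin{thm}\label{thm:mar}
Let $X$ be bivariate normal with parameter $\theta_0\in\Theta$, censored by a MAR mechanism. Eventually $\ell$ has a unique global maximum $\hat\theta$, every other critical point in $\Theta$ satisfies $\rho\hat\rho<0$, and the EM algorithm converges from the diagonal start to $\hat\theta$. Moreover $\hat\theta\to\theta_0$ almost surely.
\end{thm}

We deduce this from a statement about a single data set. Assume from now on that the complete cases do not lie on a line. Given a critical point $\theta_*\in\Theta$, standardize both variables using the means and variances of $\theta_*$, and form the matrices
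$$R_1=\sum_{j=1}^r\begin{pmatrix}Z_j^2&Z_j\\ Z_j&1\end{pmatrix},\qquad
R_2=\sum_{j=1}^s\begin{pmatrix}W_j^2&W_j\\ W_j&1\end{pmatrix}.$$
We say that $\theta_*$ is \emph{certified} if
\begin{equation}\label{eqn:cert}
\lambda_{\max}(R_1)+\lambda_{\max}(R_2)<N.
\end{equation}

\begin{thm}\label{thm:cert}
Let $\theta_*$ be a certified critical point, with correlation $\tau$. Then $\theta_*$ is the unique global maximum of $\ell$, every other critical point in $\Theta$ satisfies $\rho\tau<0$, and the EM algorithm converges from the diagonal start to $\theta_*$.
\end{thm}

The proof takes several steps. We use the coordinates $\rho$ and
$$a=\sigma_{11}^{-1/2},\qquad b=\sigma_{22}^{-1/2},\qquad c=-a\mu_1,\qquad d=-b\mu_2,$$
and we write $y=1-\rho^2$, $e_1=ax_1+c$ and $e_2=bx_2+d$. Up to a constant, $-2\ell$ equals
\begin{multline}\label{eqn:F}
F=\frac1y\sum_j(e_1^2-2\rho e_1e_2+e_2^2)(Y_j)+\sum_je_1(Z_j)^2+\sum_je_2(W_j)^2\\
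-(n+r)\log a^2-(n+s)\log b^2+n\log y .
\end{multline}
Let $\oF(\rho)$ be the minimum of $F$ over $a,b,c,d$. We drop additive constants from $F$ and $\oF$ freely.

The function $F$ is linear in twelve sums, namely $n,r,s$ and the sums of the monomials of degree one and two in the three groups of cases. For i.i.d.\ cases these sums, divided by $N$, converge almost surely. We call their limits the \emph{population data}, and we write $F_\infty$ for the corresponding function. The lemmas below apply equally to population data, with $N=1$. Since $F/N\to F_\infty$ uniformly on compact sets, every neighborhood of a strict local minimum of $F_\infty$ eventually contains a local minimum of $F$.

\begin{lemma}\label{lem:profile}
The sublevel sets of $F$ are compact. The function $\oF$ is real analytic on $(-1,1)$ and tends to $+\infty$ at both ends. The map $\theta\mapsto\rho$ is a bijection from the critical points of $F$ to those of $\oF$. Under it local minima correspond, and they are all strict.
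\end{lemma}

\begin{proof}
Let $S$ be the centered scatter matrix of the $Y_j$, which is positive definite. Then
$$F\ge n\log\det\Sigma+\tr(\Sigma^{-1}S)+(r+s)\log\lambda_{\min}(\Sigma)+n(\overline Y-\mu)^t\Sigma^{-1}(\overline Y-\mu).$$
On a sublevel set this bounds the eigenvalues of $\Sigma$ away from $0$ and $\infty$, and then it bounds $\mu$. For fixed $\rho$, the function (\ref{eqn:F}) is a positive definite quadratic form in $(a,b,c,d)$ plus a convex function. It therefore has one critical point, a nondegenerate minimum, which depends analytically on $\rho$. The remaining claims follow, since a nonconstant analytic function of one variable has isolated critical points.
\end{proof}

Now fix a certified point $\theta_*$. After standardizing, and changing the sign of $X_2$ if necessary, we have $\theta_*=(a,b,c,d,\rho)=(1,1,0,0,\tau)$ with $\tau\ge0$. By (\ref{eqn:cert}) we can write $N=N_1+N_2$ with $N_i>\lambda_{\max}(R_i)$. The matrix $V_i=N_iI-R_i$ has its eigenvalues in $(0,N_i]$. In particular $n_1=N_1-r$ and $n_2=N_2-s$ are positive. Put $y_*=1-\tau^2$, $\psi(z)=z-\log z$, and
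$$v_1=\begin{pmatrix}u_1\\ w_1\end{pmatrix}=\begin{pmatrix}\tau b-\rho a\\ d-\rho c\end{pmatrix},\qquad
v_2=\begin{pmatrix}u_2\\ w_2\end{pmatrix}=\begin{pmatrix}\tau a-\rho b\\ c-\rho d\end{pmatrix}.$$

The next lemma treats the sample as if $X_i$ had been measured first in $N_i$ of the cases. This point of view is the randomized monotone missingness of Robins and Gill \cite{RG}, and each of the two parts is factored as in Anderson \cite{Anderson}.

\begin{lemma}\label{lem:decomp}
Up to a constant,
\begin{multline}\label{eqn:decomp}
F=N_1\big(\psi(a^2)+c^2\big)+N_2\big(\psi(b^2)+d^2\big)\\
+n_1\psi\Big(\frac{b^2y_*}{y}\Big)+n_2\psi\Big(\frac{a^2y_*}{y}\Big)+\frac{v_1^tV_1v_1+v_2^tV_2v_2}{y}.
\end{multline}
Hence $\theta_*$ is the unique global minimum of $F$.
\end{lemma}

\begin{proof}
Let $E_*$ denote expectation under $\theta_*$. The score of an incomplete case is the conditional expectation of the complete score, and the complete scores span the polynomials of degree at most two with mean zero. So $\theta_*$ is critical if and only if
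\begin{equation}\label{eqn:fisher}
\sum_jq(Y_j)+\sum_jE_*[q\mid X_1=Z_j]+\sum_jE_*[q\mid X_2=W_j]=N\,E_*q
\end{equation}
for all polynomials $q$ of degree at most two. We apply this to
$$q=\big[e_1^2-\log a^2\big]+\big[(e_2-\rho e_1)^2/y-\log(b^2/y)\big],$$
which is the contribution of a complete case to (\ref{eqn:F}). The first bracket is the contribution of a case in which only $X_1$ is seen. The conditional expectation of the second bracket given $X_1=x$ is
$$g_1(x)=(u_1x+w_1)^2/y+b^2y_*/y-\log(b^2/y).$$
Define $g_2$ by exchanging the two variables. Then (\ref{eqn:fisher}) gives
$$F=\Big(N_1E_*q-\sum_jg_1(Z_j)\Big)+\Big(N_2E_*q-\sum_jg_2(W_j)\Big).$$
Substituting $E_*q=\psi(a^2)+c^2+E_*g_1(X_1)$ in the first part, and the symmetric expression in the second, yields (\ref{eqn:decomp}). Every term of (\ref{eqn:decomp}) is smallest at $\theta_*$. If all of them are smallest at $\theta$, then $a=b=1$, $c=d=0$ and $u_1=0$, so $\theta=\theta_*$.
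\end{proof}

To study the other critical points we first eliminate the means. Define
$$\begin{pmatrix}P_i\\ Q_i\end{pmatrix}=\frac{V_iv_i}{y},\qquad h=\frac1{N_1}+\frac1{N_2},$$
and let $D_1=hQ_1(Q_1-\rho Q_2)$ and $D_2=hQ_2(Q_2-\rho Q_1)$.

\begin{lemma}\label{lem:means}
At any point where $\partial F/\partial c=\partial F/\partial d=0$, we have
\begin{equation}\label{eqn:Q}
Q_iw_i=\frac{yQ_i^2}{N_i}-D_i,\qquad cQ_1+dQ_2=\rho\Big(\frac{Q_1^2}{N_1}+\frac{Q_2^2}{N_2}\Big)-hQ_1Q_2,
\end{equation}
and
\begin{equation}\label{eqn:P}
P_iu_i\ge\frac{yP_i^2}{N_i}+D_i .
\end{equation}
\end{lemma}

\begin{proof}
By (\ref{eqn:decomp}), the two equations say that $N_1c=\rho Q_1-Q_2$ and $N_2d=\rho Q_2-Q_1$. Substituting these gives (\ref{eqn:Q}). Since the eigenvalues of $V_i$ lie in $(0,N_i]$, we have $|V_iv_i|^2\le N_i\,v_i^tV_iv_i$. That is, $P_iu_i+Q_iw_i\ge y(P_i^2+Q_i^2)/N_i$, and (\ref{eqn:P}) follows from (\ref{eqn:Q}).
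\end{proof}

For $\rho>0$ we will differentiate $F$ in the direction that points straight away from $\theta_*$ in the coordinates $(a^2,b^2,\rho^2)$. Its components in $(a,b,\rho)$ are
$$\alpha_1=a-\frac1a,\qquad\alpha_2=b-\frac1b,\qquad\omega=\rho-\frac{\tau^2}{\rho}.$$
Note that $\rho\omega=y_*-y$. Let $t_1=a/b$ and $t_2=b/a$. For numbers $m_1,m_2\in[0,1]$, to be chosen later, put
$$j_i=\frac{m_i\tau t_i}{\rho},\qquad
\kappa_i=1+j_i+\frac{(1-m_i)\tau}{\rho ab},\qquad
\delta_i=\rho-\frac{(1-m_i)\tau^2}{\rho}-\rho j_i,$$
and consider the quadratic form
$$B(Q_1,Q_2)=\kappa_1Q_1(Q_1-\rho Q_2)+\kappa_2Q_2(Q_2-\rho Q_1)+\omega Q_1Q_2 .$$

\begin{lemma}\label{lem:ineq}
At a critical point of $F$ with $\rho>0$, for all $m_1,m_2\in[0,1]$,
\begin{equation}\label{eqn:ineq}
0\ \ge\ \Psi+hB(Q_1,Q_2)+\sum_{i=1}^2\Big(N_i\alpha_i^2-\delta_i\alpha_iP_i+(y_*+yj_i)\frac{P_i^2}{N_i}\Big),
\end{equation}
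where $\Psi=n_1b^{-2}(b^2y_*/y-1)^2+n_2a^{-2}(a^2y_*/y-1)^2$.
\end{lemma}

\begin{proof}
Let a dot denote the derivative $\alpha_1\partial_a+\alpha_2\partial_b+\omega\partial_\rho$. Then $\dot y=-2\rho\omega$, $\dot w_1=-\omega c$ and $\dot w_2=-\omega d$. Expanding both sides shows that
$$\dot u_1=\tau\alpha_2-\rho\alpha_1-\omega a=\Big(1+\frac{\tau}{\rho ab}\Big)u_1-\omega\alpha_1 .$$
Adding and subtracting $j_1\alpha_1u_1/a$ turns this into $\dot u_1=\kappa_1u_1-\delta_1\alpha_1$. In the same way $\dot u_2=\kappa_2u_2-\delta_2\alpha_2$. The derivative of $\frac12\log(b^2/y)$ is $y_*/y-b^{-2}$, and similarly for $a$. Hence (\ref{eqn:decomp}) gives
\begin{multline*}
0=\tfrac12\dot F=\Psi+\sum_i\Big(N_i\alpha_i^2-\delta_i\alpha_iP_i+\Big(\kappa_i+\frac{\rho\omega}{y}\Big)P_iu_i\Big)\\
+\frac{\rho\omega}{y}(Q_1w_1+Q_2w_2)-\omega(cQ_1+dQ_2).
\end{multline*}
By (\ref{eqn:Q}), the second line equals $\omega hQ_1Q_2-(\rho\omega/y)(D_1+D_2)$. Since $y\kappa_i+\rho\omega\ge y_*+yj_i>0$, we may bound $P_iu_i$ from below by (\ref{eqn:P}). The terms in $Q_1,Q_2$ then add up to $\kappa_1D_1+\kappa_2D_2+\omega hQ_1Q_2=hB$.
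\end{proof}

\begin{lemma}\label{lem:choice}
Let $0<\rho<1$, $0\le\tau<1$ and $a,b>0$. There are $m_1,m_2\in[0,1]$ such that $B$ is positive semidefinite and $\delta_i^2<4(y_*+yj_i)$ for $i=1,2$.
\end{lemma}

\begin{proof}
By symmetry we may assume that $t=t_1\ge1$. We distinguish three cases.

\emph{Case 1.} Suppose that $\rho\ge\tau$. Take $m_1=m_2=0$. Then $\delta_i=\omega\in[0,\rho]$, so $\delta_i^2\le\rho\omega<y_*$. Also $\kappa_1=\kappa_2\ge1$, so
$$B\ge Q_1^2+Q_2^2-(2\rho-\omega)Q_1Q_2\ge0.$$

\emph{Case 2.} Suppose that $\rho<\tau$ and $\rho\tau t\le y$. Take $m_1=m_2=1$. Then $\delta_i=\rho-\tau t_i$, so $|\delta_1|\le\tau t$ and $|\delta_2|\le\tau$. Therefore $\delta_i^2\le\tau^2t\,t_i\le yj_i$. Next, $\kappa_i=1+\tau t_i/\rho$ and $\rho(\kappa_1+\kappa_2)-\omega=\rho\kappa_1\kappa_2$, so
$$B=\kappa_1Q_1^2+\kappa_2Q_2^2-\rho\kappa_1\kappa_2Q_1Q_2.$$
This is positive semidefinite because $\rho^2\kappa_1\kappa_2=\rho^2+\tau^2+\rho\tau(t+1/t)\le2+2y\le4$.

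\emph{Case 3.} Suppose that $\rho<\tau$ and $\rho\tau t>y$. Take $m_1=m=y/(\rho\tau t)$ and $m_2=y+\rho^2m$. Then $1-m_2=\rho^2(1-m)$ and
$$\rho^2m\le\rho\tau m\le y,\qquad j_1=y/\rho^2,\qquad yj_2=mm_2\tau^2\ge(\rho\tau m)^2.$$
The number $-\rho\delta_1=y-\rho^2+(1-m)\tau^2$ is at least $y-\rho^2m\ge0$ and is less than $2y$. Thus $\delta_1^2<4yj_1$. Further, $\delta_2=\rho\big(y_*-(\rho\tau m)^2/y\big)$, so $|\delta_2|\le\max(y_*,\rho\tau m)$ and $\delta_2^2\le\max(y_*,yj_2)$. Finally, with $Q=Q_1/\rho$,
\begin{multline*}
B=\Big[Q^2+(1+j_2)Q_2^2-(1+\tau^2+\rho^2j_2)QQ_2\Big]\\
+\frac{(1-m)\tau}{\rho ab}\Big[Q_1^2+\rho^2Q_2^2-\rho(1+\rho^2)Q_1Q_2\Big].
\end{multline*}
The second bracket is nonnegative since $1+\rho^2\le2$. For the first, observe that $\rho j_2=m_2\tau/t\le m_2\le2y$. Hence
$$(1+\tau^2+\rho^2j_2)^2\le4+j_2(4\rho^2+\rho^4j_2)\le4(1+j_2),$$
and the first bracket is nonnegative too.
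\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cert}]
The first claim is in Lemma \ref{lem:decomp}. Consider a critical point with $\rho>0$, and choose $m_1,m_2$ by Lemma \ref{lem:choice}. In (\ref{eqn:ineq}) the terms $\Psi$ and $hB$ are nonnegative, and the $i$th summand is a positive definite form in $(\alpha_i,P_i)$. So $\alpha_1=\alpha_2=\Psi=0$. This gives $a=b=1$ and $y=y_*$. Thus $\rho=\tau$, and the point is $\theta_*$ by Lemma \ref{lem:profile}.

If $\tau=0$, the same argument applies after changing the sign of $X_2$. Then $\theta_*$ is the only critical point, and it equals the diagonal start. So let $\tau>0$, and let $\theta^0$ be the diagonal start. At $\theta^0$ we have $u_1=\tau b$ and $u_2=\tau a$, and Lemma \ref{lem:means} gives
$$-\tfrac12\oF'(0)=aP_1+bP_2+cQ_1+dQ_2\ge\sum_i\frac{t_i}{\tau}\Big(\frac{P_i^2}{N_i}+hQ_i^2\Big)-hQ_1Q_2 .$$
The right side is a positive definite form, because $t_1t_2=1$ and $\tau<1$. As $V_1v_1\ne0$, we get $\oF'(0)<0$. In particular there is no critical point with $\rho=0$, which proves the second claim.

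Let $\theta^0,\theta^1,\dots$ be the EM iterates. The point $\theta^{k+1}$ maximizes a minorant of $\ell$ that is tangent to $\ell$ at $\theta^k$. This minorant is strictly concave in the natural parameters $(\Sigma^{-1}\mu,\Sigma^{-1})$. So, unless $\theta^k$ is critical and hence fixed, we have $F<F(\theta^k)$ on the segment $(\theta^k,\theta^{k+1}]$ in these parameters. The polygonal path through the iterates therefore satisfies $F<\oF(0)$ once it leaves $\theta^0$, and so it never returns to $\rho=0$. It leaves into $\rho>0$, because $\oF(\rho)>\oF(0)$ for small negative $\rho$.

The iterates lie in a compact set by Lemma \ref{lem:profile}. The EM map is continuous and strictly decreases $F$ at noncritical points, so every limit point is critical, as in \cite{Wu}. The only critical point with $\rho\ge0$ is $\theta_*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mar}]
Standardize by $\theta_0$. For the population data, (\ref{eqn:fisher}) at $\theta_0$ reads
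$$E[(1-\pi_1-\pi_2)q]+E\big[\pi_1E[q\mid X_1]\big]+E\big[\pi_2E[q\mid X_2]\big]=Eq .$$
This holds because $\pi_i$ depends only on $X_i$, so $\theta_0$ is a critical point of $F_\infty$. Let $p_i$ be the essential supremum of $\pi_i$. Since $\pi_1(x_1)+\pi_2(x_2)\le1$ for almost all $x\in\rr^2$, we have $p_1+p_2\le1$. The matrix
$$p_iI-R_i=E\left[\big(p_i-\pi_i(X_i)\big)\begin{pmatrix}X_i^2&X_i\\ X_i&1\end{pmatrix}\right]$$
is zero if $\pi_i=p_i$ almost everywhere, and is positive definite otherwise. So (\ref{eqn:cert}) can fail only if $\pi_1+\pi_2=1$ almost everywhere, which we have excluded. Thus $\theta_0$ is certified, and it is a strict minimum of $F_\infty$ by Lemma \ref{lem:decomp}.

Any small ball around $\theta_0$ therefore eventually contains a critical point of $F$. Condition (\ref{eqn:cert}) is open in the parameter and the normalized sums, so this point is eventually certified. Now apply Theorem \ref{thm:cert}.
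\end{proof}

We next show that the spurious maxima allowed by Theorem \ref{thm:mar} do occur.

\begin{thm}\label{thm:examples}
For every bivariate normal distribution with nonzero correlation there is a MAR mechanism under which $\ell$ eventually has at least two local maxima. If the correlation is close enough to $\pm1$, there is one under which $\ell$ eventually has at least three.
\end{thm}

\begin{proof}
Let $X$ be standardized, with correlation $\tau>0$. Fix $\chi:\rr\to[0,1]$. Choose $i\in\{1,2\}$ by a fair coin, observe $X_i$, and observe the other variable with probability $\chi(X_i)$. Let $\phi$ be the standard normal density, let $\epsilon=\int\chi\phi>0$, and let $M$ and $\nu$ be the mean and variance of the density $\chi\phi/\epsilon$.

Apply (\ref{eqn:decomp}) to the population data with $N_1=N_2=\frac12$. For fixed $\rho$ the minimizer is unique, so by symmetry it has $a=b$ and $c=d$. With $u=(\tau-\rho)a$, we must minimize
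$$\psi(a^2)+c^2+\epsilon\,\psi(a^2y_*/y)+\frac{\epsilon}{y}\Big(\nu u^2+\big(Mu+(1-\rho)c\big)^2\Big).$$
Minimizing over $c$ and then over $a$ gives
\begin{equation}\label{eqn:sym}
\oF_\infty=(1+\epsilon)\log(1+\epsilon H)+\epsilon\log y,\qquad
H=\frac{y_*+\nu(\tau-\rho)^2}{y}+\frac{M^2(\tau-\rho)^2}{y+\epsilon(1-\rho)^2}.
\end{equation}
Take $\chi=1/(2\sqrt3\,\phi)$ on $[M-\sqrt3\epsilon,M+\sqrt3\epsilon]$ and $\chi=0$ elsewhere. For small $M$ and $\epsilon$ this is at most one, and $\nu=\epsilon^2$.

First fix $\tau$, let $M=0$, and let $\epsilon\to0$. Then $\oF_\infty/\epsilon$ tends locally uniformly to $y_*/y+\log y$, which has strict minima at $\rho=\pm\tau$. This proves the first claim.

Next let $y_*=\epsilon^2$ and $M^2=9\epsilon/2$, and consider $\rho<0$. Put $y=\epsilon z$, or put $y=\epsilon^2z$. Up to constants, $\oF_\infty/\epsilon$ tends locally uniformly in $z>0$ to
$$\frac{18}{z+4}+\log z\qquad\text{or}\qquad\frac5z+\log z,$$
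respectively. These have strict local minima at $z=8$ and $z=5$. So for small $\epsilon$ there are two local minima with $\rho<0$, besides the one at $\tau$.
\end{proof}

Complete cases need not be rare for this to happen. Let $\tau=0.9$ and let $\chi$ be the indicator function of $[-\frac12,\frac12]$. Then $\epsilon\approx0.383$ and $\nu\approx0.0806$, and (\ref{eqn:sym}) gives $\oF_\infty(-0.7)\approx0.102$ and $\oF_\infty(0)\approx0.129$. So there is a spurious maximum although $38\%$ of the cases are complete.

The guarantee for EM is special to two variables.

\begin{thm}\label{thm:three}
There is a normal vector $(X_0,X_1,X_2)$, and a MAR mechanism in which complete cases have positive probability, with the following property. The partial correlation of $X_1$ and $X_2$ given $X_0$ is positive, but eventually it is negative for all but finitely many EM iterates from the diagonal start.
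\end{thm}

\begin{proof}
Let $X_i=\beta X_0+U_i$ for $i=1,2$. Here $X_0$ is standard normal and independent of the standardized normal pair $(U_1,U_2)$, which has correlation $\tau$. Observe $X_0$ and one $X_i$ chosen by a fair coin. Observe the remaining variable with probability $\chi(U_i)$, where $\chi$ is as in the previous proof with $M=0$ and $\nu=\epsilon^2$. This is MAR.

Run EM on the population data. By symmetry each iterate has mean zero, gives $X_0$ variance one, and is described by a common slope $\beta-e$ of $X_i$ on $X_0$, a common residual variance $\sigma$, and a partial correlation $k$. For $\epsilon=0$ the start is $(e,\sigma,k)=(\beta,1+\beta^2,0)$. The observed residual is $eX_0+U_i$, and the missing one is imputed with mean $k(eX_0+U_i)$ and variance $\sigma(1-k^2)$. So one step is
\begin{gather*}
e'=\frac{(1-k)e}{2},\qquad\sigma'-1=\frac{(1-k^2)(\sigma-1)}{2}+\frac{(1-k)^2e^2}{4},\\
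k'\sigma'=k(1+e^2)-\frac{(1+k)^2e^2}{4},
\end{gather*}
which does not involve $\tau$. Let $z=|e|+|\sigma-1|$. For $|k|\le\frac14$ and small $z$ we have $z'\le\frac34z$ and $|k'-k|\le Cz$, with $C$ a constant. Fix $\beta>0$ so small that the orbit keeps $|k|\le\frac18$ and converges to a point $(0,1,k_\infty)$. After the first step $k<0$, and from then on $k'\le k/\sigma'$. The product of the values of $\sigma$ converges, so $k_\infty<0$. We choose $\tau=-k_\infty$.

For small $\epsilon>0$ the start and each step change by $O(\epsilon)$. Thus $z'\le\frac34z+O(\epsilon)$ and $|k'-k|\le Cz+O(\epsilon)$. Compare the two orbits for a large fixed number of steps, and sum these bounds over the later steps. This shows that after $T=\lceil4\log(1/\epsilon)\rceil$ steps we have $z=O(\epsilon)$ and $k=-\tau+o(1)$.

Write $\KL$ for the Kullback--Leibler divergence of the true conditional law from the fitted one. Up to a constant,
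$$F_\infty=2\KL(X_0)+\sum_{i=1}^2E\big[\KL(X_i\mid X_0)\big]+\sum_{i=1}^2E\big[\chi(U_i)\KL(X_{3-i}\mid X_0,X_i)\big].$$
Suppose that the fitted regressions on $X_0$ are within $o(1)$ of the true ones and that $|k|\le\frac14$. Since $U_i=O(\epsilon)$ on the support of $\chi$, the last sum is then $\epsilon\big(\psi(y_*/(1-k^2))-1+o(1)\big)$. At the $T$th iterate the other terms are $O(\epsilon^2)$, so $F_\infty=o(\epsilon)$ there. On the other hand, $F_\infty=O(\epsilon)$ forces the regressions to be within $o(1)$ of the true ones. So the minimum of $F_\infty$ over all parameters with zero partial correlation is at least $\epsilon(\psi(y_*)-1+o(1))$, where $\psi(y_*)>1$.

Fix $\epsilon$ so small that the $T$th iterate has $k<0$ and lies strictly below this minimum. Both the iterate and the minimum, which is given by least squares regressions on $X_0$, depend continuously on the normalized sums. So the same inequalities eventually hold for the sample. The polygonal path argument in the proof of Theorem \ref{thm:cert} shows that the partial correlation can never again change sign.
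\end{proof}

\section{Data Missing Completely at Random}\label{sec:mcar}

In this section $X\in\rr^p$ is any random vector with finite second moments and nonsingular covariance matrix. The set $A\subseteq[p]$ of observed coordinates is independent of $X$, and every pair of coordinates lies in $A$ with positive probability. A \emph{real solution} of the normal score equations is one with $\mu$ real and $\Sigma$ real symmetric, such that $\Sigma_A$ is invertible for each pattern $A$ that occurs. We do not require $\Sigma$ to be positive definite. The following result explains the MCAR experiments in \cite{HS}, including those with uniform data.

\begin{thm}\label{thm:mcar}
Eventually the score equations have exactly one real solution. It is positive definite and is a local maximum.
\end{thm}

\begin{proof}
Use as parameter the matrix
$$M=\begin{pmatrix}1&\mu^t\\ \mu&\Sigma+\mu\mu^t\end{pmatrix},$$
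indexed by $\{0\}\cup[p]$, and let $M^*$ be its true value. Let $M_A$ be the principal submatrix on $\{0\}\cup A$. Let $n_A$ be the number of cases with pattern $A$, and let $S_A$ be the empirical second moment matrix of $(1,X_A)$ over these cases. Up to a constant,
$$-2\ell=\sum_An_A\big(\log\det M_A+\tr(M_A^{-1}S_A)\big).$$
At a real solution, the derivative in the direction $M-M^*$ vanishes. With $C_A=(M_A^*)^{1/2}$, define the real symmetric matrices $D_A=I-C_AM_A^{-1}C_A$ and $T_A=C_A^{-1}S_AC_A^{-1}$. The vanishing of this derivative says that
$$\sum_An_A\tr(D_AT_AD_A)=\sum_An_A\tr\big((T_A-I)D_A\big).$$
Let $\delta=\max_A\|T_A-I\|$ in the Frobenius norm. Under MCAR, $\delta\to0$ almost surely. Once $\delta\le\frac12$, the left side is at least $\frac12\sum n_A\|D_A\|^2$, and Cauchy--Schwarz gives $\sum(n_A/N)\|D_A\|^2\le4\delta^2$. Every entry of $M$ occurs in some $M_A$. Hence any neighborhood of $M^*$ eventually contains all the real solutions.

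The limit of $-2\ell/N$ is critical at $M^*$, where its Hessian is the positive definite form $H\mapsto\sum_A\Pr(A)\|C_A^{-1}H_AC_A^{-1}\|^2$. So on a small fixed ball around $M^*$, eventually $\ell$ is strictly concave and has an interior maximum.
\end{proof}

\section{Data Not Missing at Random}\label{sec:nmar}

We return to two variables, with complete cases that do not lie on a line. We use \cite[Theorem 2.1]{HS}, which states that for generic $n,r,s$ and generic data the score equations have nine complex solutions. This number can be attained inside $\Theta$.

\begin{thm}\label{thm:five}
The function $\ell$ has at most five local maxima. For every $n\ge3$ and all large $r=s$, there are data with five local maxima and four further critical points in $\Theta$. For every bivariate normal distribution there is an NMAR mechanism under which this eventually happens.
\end{thm}

\begin{proof}
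Six local minima of $\oF$ would be strict, so they would persist under a small generic perturbation of the twelve sums. By Lemma \ref{lem:profile} there would then be eleven critical points, which is impossible.

For the construction put $\epsilon=n/(n+r)$ and $k=1-\epsilon$. Choose data with
$$\overline Y=0,\qquad\overline W=0,\qquad nk\overline Z^{\,2}=9\epsilon^2,\qquad\sum_j(Z_j-\overline Z)^2=\sum_jW_j^2=1,$$
and let $S$ be the scatter matrix of the $Y_j$. Minimizing (\ref{eqn:F}) over $c$ and $d$ leaves the quadratic part $f_1a^2-2\rho g\,ab+f_2b^2$, where
$$f_1=1+\frac{S_{11}}{y}+\frac{9\epsilon^2}{1-k^2\rho^2},\qquad f_2=1+\frac{S_{22}}{y},\qquad g=\frac{S_{12}}{y}.$$
Minimizing over $a$ and $b$ then gives
\begin{equation}\label{eqn:five}
\frac{\oF}{n}=\frac2\epsilon\log\big(\sqrt{f_1f_2}-\rho g\big)+\log y .
\end{equation}
We first study this expression for the singular matrix
$$S=\epsilon^3\begin{pmatrix}(1+\eta)^2&1-\eta^2\\ 1-\eta^2&(1-\eta)^2\end{pmatrix},\qquad\eta=\sqrt{2\epsilon}.$$
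As $\epsilon\to0$ we have the following expansions, up to $o(\epsilon)$ and locally uniformly in $z>0$. The limits of $\oF/n$ are given up to constants, and the last column lists a strict local minimum of each.
$$\renewcommand{\arraystretch}{1.5}
\begin{array}{l|l|l|l}
\text{range}&\sqrt{f_1f_2}-\rho g&\text{limit of }\oF/n&z\\ \hline
y=\epsilon z,\ \text{either sign of }\rho&1+\frac{9\epsilon}{2(z+2)}&\frac{9}{z+2}+\log z&4\\
y=\epsilon^2z,\ \rho<0&1+\frac{9\epsilon}{4}+\frac{2\epsilon}{z}&\frac4z+\log z&4\\
y=\epsilon^3z,\ \rho>0&1+\frac{9\epsilon}{4}+\frac{4\epsilon}{z+1}&\frac{8}{z+1}+\log z&3+2\sqrt2
\end{array}$$
For the last row, use
$$\frac{f_1+f_2}{2}-\rho g=1+\frac{9\epsilon}4+\frac{2\eta^2}{z}+o(\epsilon),\qquad
\frac{f_1+f_2}{2}-\sqrt{f_1f_2}=\frac{2\eta^2}{z(z+1)}+o(\epsilon).$$
So for small $\epsilon$, which we now fix, (\ref{eqn:five}) has four strict local minima.

Since $S_{12}=\sqrt{S_{11}S_{22}}$, the quantity $\sqrt{f_1f_2}-\rho g$ stays bounded as $\rho\to1$, and (\ref{eqn:five}) tends to $-\infty$. Choose $\rho_1<\rho_2$ to the right of the four minima with $\oF(\rho_2)<\oF(\rho_1)$. Now decrease $S_{12}$ slightly. The four minima and this inequality persist, and $S$ becomes positive definite, so it is the scatter matrix of $n$ points. By Lemma \ref{lem:profile}, $\oF$ now tends to $+\infty$ as $\rho\to1$. Hence there is a fifth minimum in $(\rho_1,1)$. Between consecutive minima lie four more critical points.

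Finally, let $f$ be the density of $X$. Choose bounded densities $p_Y,p_Z,p_W$ on $\rr^2$ with compact support, under which $X$, $X_1$ and $X_2$ have the same first and second moments as the $Y_j$, the $Z_j$ and the $W_j$, respectively. For a small $\gamma>0$, give the three patterns the conditional probabilities $\gamma np_Y/f$, $\gamma rp_Z/f$ and $\gamma sp_W/f$, and censor both entries otherwise. The population data are then proportional to the data just constructed, so eventually $\ell$ has five local maxima, with critical points between them.
\end{proof}

In this example there are at least two maxima of each sign, a configuration that Theorem \ref{thm:mar} excludes for large normal MAR samples. By Theorems \ref{thm:examples} and \ref{thm:five}, the largest number of local maxima that can persist under MAR is three, four or five. We have not determined which, although we expect three.

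\end{document}
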